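# Rate-Optimal Recovery of Node Arrival Order under Unknown, Partly Random Attachment Rules

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Guarantees for inferring node arrival order from one snapshot of a network have been tied to specific families of attachment rules. We show that the rule need not be known. Suppose that each node $t\ge 2$ of an $n$-node network makes at least $m\le n$ connections, and that each of its first $m$ connections reaches any given older node with conditional probability at least $\alpha/(t-1)$. The rule is otherwise arbitrary. Let $\nu$ be the mean absolute deviation of the initial degrees, and let an adversary insert or delete $\Delta n$ edges. Given only the unlabeled, undirected graph and the product $\alpha m$, a polynomial-time estimator orders all but an expected fraction $O\big((1+\nu+\Delta)/(\alpha m)\big)$ of the node pairs correctly. Each of the three terms is necessary, already for $\alpha=1/4$ and large $n$. We also show that for preferential attachment with initial degrees uniform on $\{a,\dots,b\}$, the optimal error for large $n$ has order $(b-a+1)/b$, and that the Peeling algorithm attains it. For the Barabási–Albert model this order is $1/m$.

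**Keywords.** Network archaeology, partial order, semi-random graphs, semidefinite programming

## 1 INTRODUCTION

The order in which nodes joined a network identifies early proteins in an interaction map and early cases in an epidemic. Often only the final graph is available. In such applications the law of growth is unknown as well, and the recorded edges are partly wrong.

Magner, Sreedharan, Grama, and Szpankowski [15, 19] formulated this task as the recovery of a partial order. They proposed the Peeling estimator, which repeatedly removes the nodes of minimum degree, and showed that its precision and density are $\Theta(1)$ on Barabási–Albert graphs. Their experiments suggest much more. The error falls quickly as the number of edges per node grows, and the method also works on models for which it was not designed. It does markedly worse when initial degrees vary widely, and on a noisy protein network. This raises the question of which properties of a growth process make its history recoverable, and to what accuracy.

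We show that two properties suffice: some of the edges are placed at random, and nodes arrive with similar degrees.

**Partly random growth.** Nodes $1,\dots,n$ arrive in order. Each node $t\ge2$ makes a sequence of choices among older nodes, and each choice creates an edge. For $1\le m\le n$ and $\alpha\in(0,1]$, we call this an *$(m,\alpha)$-process* if every node $t\ge 2$ makes at least $m$ choices and each of its first $m$ choices satisfies

$$\Pr[\text{the choice is } v\mid\text{the past}]\ \ge\ \frac{\alpha}{t-1}\qquad\text{for all } v<t .$$

Uniform attachment has $\alpha=1$. The Barabási–Albert model $\mathcal{PA}(n,m)$ chooses $v$ with probability $\deg_{t-1}(v)/(2m(t-1))$, so it has $\alpha=1/2$. Multiplying the attachment weights by hidden fitness, community, or distance factors in $[1,Q]$ divides $\alpha$ by at most $Q$. The remaining probability, and all further choices, may follow copying, triadic closure, or any other mechanism.

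**Our Contributions.**

- We give a polynomial-time estimator, Sweep, whose error on every $(m,\alpha)$-process is $O((1+\nu+\Delta)/(\alpha m))$ (Theorem 3.1, Corollary 4.2). Here $\nu$ is the mean absolute deviation of the initial degrees and $\Delta n$ is the number of adversarial edge edits. Sweep needs to know only $\alpha m$. The bound has no logarithmic factors, so it applies to graphs of bounded average degree.
- We prove matching lower bounds for large $n$, which hold even when the growth rule is known (Theorem 3.5, Corollary 4.4).
- We show that Peeling has error $O((1+s)/(\alpha m))$ on every uncorrupted $(m,\alpha)$-process whose initial degrees lie in a subinterval of $[m,n]$ of length $s$. It is therefore optimal up to a constant factor on the preferential attachment models with fixed or uniform initial degrees tested in [15] (Corollary 4.3). In contrast, on some processes $O(m)$ edge insertions in total cause it to make a constant error (Proposition 3.4).

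**Prior Related Work.** For $\mathcal{PA}(n,m)$ with fixed $m$, every total order estimator makes $\Theta(n^2)$ inversions [14]. We determine how the constant scales with $m$. Rates for history estimation in uniform and preferential attachment trees are studied in [4], and pointwise errors in random recursive trees in [1]. Our lower bound develops the idea, used for leaves in [4], of exchanging two nodes. Posterior inference of histories is treated in [6, 20].

Guarantees beyond clean trees have mostly concerned the oldest node, in recursive DAGs and Cooper–Frieze graphs [3] and in trees with added random edges [7, 8]. Devroye, Lugosi, and Maitra [8] single out robustness to misspecification and noise as largely unexplored. To our knowledge, no earlier guarantee for the whole order covers an arbitrary partly random rule or adversarial edits.

Other ordering problems provide information that is absent here. Noisy sorting [17] reveals edge directions, and graph seriation [12] assumes edge probabilities that decrease with distance in the order. The counting argument in Section 5.6 is close in spirit to the metric entropy bounds of [17].

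Our formulation follows the semi-random models of [2, 9]. Semidefinite programs give guarantees for sparse and corrupted community detection [11, 16]. Sweeping a parameter to extract dense subgraphs is classical [10], and Lemma 5.3 adapts the correspondence between total variation minimization and parametric cuts [5]. Peeling is a batched form of smallest-last ordering [18]. The only random matrix result we use is from [13].

## 2 PROBLEM FORMULATION

Let $G$ be a multigraph on $[n]$, $n\ge2$, in which node $t$ is the $t$th arrival. We discard loops and write $G_{uv}$ for edge multiplicities. The *initial degree* of $t$ is $M_t=\sum_{v<t}G_{tv}$. Its average $\bar m=|E(G)|/n$ is observable. The *spread* of a growth process is

$$\nu=\min_{\mu\in\mathbb R}\frac1n\sum_t\mathbb E|M_t-\mu| .$$

An estimator sees $\pi(G)$ for a uniformly random permutation $\pi$, and outputs a partial order $\sigma$.

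**Measures for evaluating estimators.** The *loss* $L(\sigma)$ is the number of node pairs that $\sigma$ orders wrongly or leaves unordered. The *recall* of [15] is $\rho=1-\mathbb E L(\sigma)/\binom n2$, and we call $1-\rho$ the *error*. Expected precision and expected density are both at least $\rho$. Extending $\sigma$ to a total order cannot increase the loss. Thus the least possible error is $1-\theta_*(1)$, where $\theta_*$ is the optimal precision curve of [15].

**Why are two assumptions needed?** If every node sends all its edges to node 1, the initial degrees are constant but nodes $2,\dots,n$ are indistinguishable. The Erdős–Rényi graph $\mathcal G(n,p)$ is fully random, but it also carries no information about the order. Its initial degrees rise with slope $p$.

We therefore measure how far $G$ is from containing a random graph, and how far its initial degrees are from a trend of slope less than $p$.

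**Definition 2.1 (Defect).** Let $A$ be a simple graph on $[n]$ and let $p,\eta\in(0,1]$. Write $A\setminus G$ for the set of edges of $A$ absent from $G$. Define

$$N_\eta(G,A)=|A\setminus G|+\min_g\sum_{t=1}^n|M_t-g_t|,$$

where $g$ ranges over real sequences with $|g_{t+1}-g_t|\le(1-\eta)p$.

For $\eta=1$ the trend $g$ is constant. One edge insertion or deletion changes the defect by at most 2. The graph $A$ is never shown to the estimator.

## 3 MAIN RESULTS

### 3.1 A semidefinite estimator

Suppose that $G$ contains a sample of $\mathcal G(n,p)$ and that $M_t\approx\bar m$. Subtracting $p$ from every pair cancels this sample on average. In the remaining graph, node $t$ has initial degree about $\bar m-pt$, which decreases with time. Dense subgraphs of that graph should therefore be initial segments of the history. We find them by a relaxation.

Let $\mathcal X$ consist of the families $x=(x_0,x_1,\dots,x_n)$ of vectors such that:

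1. $\|x_0\|=1$ and $\langle x_v,x_0-x_v\rangle=0$ for all $v\in[n]$;
2. any two of the *literals* $x_v$ and $x_0-x_v$, $v\in[n]$, have nonnegative inner product.

Put $z_v=\|x_v\|^2\in[0,1]$ and

$$J_j(x)=\sum_{u>v}(G_{uv}-p)\langle x_u,x_v\rangle+(pj-\bar m)\sum_v z_v .$$

This expression is unchanged by relabeling. Maximizing it over $\mathcal X$ is a semidefinite program, which can be solved to additive error 1 in polynomial time.

> **Algorithm 1: Sweep$(p)$**
>
> 1. For $j=-n,\dots,2n$, find $x^{(j)}\in\mathcal X$ with $J_j(x^{(j)})\ge\max_{\mathcal X}J_j-1$.
> 2. Give node $v$ the score $T_v=\sum_j(1-z_v^{(j)})$.
> 3. Declare $v$ older than $u$ whenever $T_v<T_u$.

**Theorem 3.1 (Recovery without knowing the rule).** *For each $\eta\in(0,1]$ there is a constant $C_\eta$ with the following property. Let $p\in(0,1]$ and $A\sim\mathcal G(n,p)$. There is a random variable $R(A)$ with $\mathbb E R(A)\le C_\eta n$ such that, simultaneously for all multigraphs $G$ on $[n]$, the output of Sweep$(p)$ satisfies*

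$$L(\sigma_{\rm sweep})\le\frac{C_\eta}{p}\big(R(A)+N_\eta(G,A)\big).$$

In particular, $G$ may be chosen with full knowledge of $A$. The example $G=A$ shows that the theorem fails for $\eta=0$.

### 3.2 The Peeling estimator

Peeling removes all nodes of minimum degree, places them in a bin, and repeats. Bins removed earlier are declared younger. Its analysis rests on the fact that initial degrees nearly determine the order.

For a permutation $y$ of $[n]$, viewed as a guess of the arrival times, let $M^y_v=\sum_{u:\,y_u<y_v}G_{uv}$.

**Lemma 3.2 (Stability of the order).** *Let $A\sim\mathcal G(n,p)$. There is $R'(A)$ with $\mathbb ER'(A)\le Cn$ such that, for all $G$ and $y$,*

$$p\sum_v|y_v-v|\le 8\Big(R'(A)+|A\setminus G|+\sum_v|M^y_v-M_v|\Big).$$

**Theorem 3.3 (Loss of Peeling).** *With $A$ and $R'(A)$ as above and $M_{\max}=\max_tM_t$, every $G$ satisfies*

$$L(\sigma_{\rm peel})\le\frac{64}p\Big(R'(A)+|A\setminus G|+\sum_t(M_{\max}-M_t)\Big).$$

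A single large initial degree makes this bound useless. The next result shows that the weakness is real.

**Proposition 3.4 (Fragility of Peeling).** *For every $m$ and all large $n$, there is an $(m,1)$-process, with parallel edges and with $M_t=10m$ for all $t\ge2$, on which inserting $9m$ edges gives Peeling an error of at least $1/7$.*

### 3.3 A lower bound

Let $\mathcal{PA}(n;a,b)$ denote preferential attachment with independent initial degrees uniform on $\{a,\dots,b\}$. Node 1 starts with a number of loops drawn from the same law. Each later node makes conditionally independent choices proportional to the current degrees, counting those loops. The case $a=b=m$ is $\mathcal{PA}(n,m)$.

**Theorem 3.5 (Limit on inference).** *There is an absolute constant $c>0$ such that, for all integers $1\le a\le b$ and all $n\ge n_0(b)$, every estimator on $\mathcal{PA}(n;a,b)$ has*

$$1-\rho\ge c\,\frac{b-a+1}{b}.$$

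## 4 CONSEQUENCES FOR GROWTH MODELS

### 4.1 Unknown rules and corrupted edges

**Lemma 4.1 (Hidden random subgraph).** *Every $(m,\alpha)$-process can be coupled with $A\sim\mathcal G(n,p)$, $p=\alpha m/(2n)$, so that $\mathbb E|A\setminus G|\le2n$.*

*Proof.* Give node $t$ an independent list of i.i.d. uniform elements of $[t-1]$. Generate each of its first $m$ choices as follows. With probability $\alpha$, take the next unused list entry. Otherwise, sample from the residual conditional law. Node $t$ uses $Y_t\sim\mathrm{Bin}(m,\alpha)$ entries.

Let $Z_t$ be an independent Poisson variable with mean $-(t-1)\log(1-p)\le0.7\alpha m$. Join $t$ in $A$ to the first $Z_t$ entries of its list. By Poisson splitting, $A\sim\mathcal G(n,p)$, and $|A\setminus G|\le\sum_t(Z_t-Y_t)_+$. The inequality $(X-\mu)_+\le X^2/(4\mu)$ for $\mu>0$ gives

$$\mathbb E(Z_t-Y_t)_+\le\frac{\operatorname{Var}(Z_t-Y_t)}{4\,\mathbb E(Y_t-Z_t)}\le\frac{1.7}{1.2}<2.\qquad\square$$

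Theorem 3.1 with $\eta=1$ and Theorem 3.3 now give the following, with an absolute constant $C$.

**Corollary 4.2 (Error on every partly random process).** *Consider an $(m,\alpha)$-process with spread $\nu$.*

1. *If an adversary who sees the whole process inserts or deletes at most $\Delta n$ edges, then Sweep$(\alpha m/(2n))$ has*
$$1-\rho\le C\,\frac{1+\nu+\Delta}{\alpha m}.$$
2. *If there are no edits and $M_t\in[b-s,b]$ for all $t\ge2$, where $b\le n$, then Peeling has $1-\rho\le C(1+s)/(\alpha m)$.*

For example, corrupting an $\varepsilon$ fraction of the edges of $\mathcal{PA}(n,m)$ leaves Sweep with error $O(1/m+\varepsilon)$.

### 4.2 Optimality

**Corollary 4.3 (Preferential attachment).** *On $\mathcal{PA}(n;a,b)$ with $n\ge n_0(b)$, the optimal error and the error of Peeling are both within absolute constant factors of $(b-a+1)/b$. In particular, $1-\theta_*(1)=\Theta(1/m)$ on $\mathcal{PA}(n,m)$ for $n\ge n_0(m)$.*

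*Proof.* If $b\le2a$, the model is an $(a,1/4)$-process, and Corollary 4.2(2) applies. If $b>2a$, the upper bound is trivial. The lower bound is Theorem 3.5. □

This agrees with Table 1 of [15], where $m(1-\rho)$ equals $1.21$, $1.42$, $1.60$, and $1.65$ for $m=5,10,25,50$. It also shows that when $b\ge2a$, no estimator has vanishing error, however large the degrees are.

**Corollary 4.4 (All three terms are necessary).** *Let $0\le s\le m$ be integers and let $n$ be large in terms of $m$. Each of the following settings contains an instance on which every estimator has error at least $c(1+s)/(2m)$:*

1. *$(m,1/4)$-processes with $\nu\le1+s$ and no edits;*
2. *$(m,1/4)$-processes with $\nu\le1$ and at most $sn$ deletions.*

*Proof.* For the first, take $\mathcal{PA}(n;m,m+s)$. For the second, pad every initial degree in this model to $m+s$ with edges to node 1 that the attachment rule ignores. The adversary deletes the padding. □

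### 4.3 Missing and spurious edges

Random noise can be tolerated at any fixed rate.

**Corollary 4.5 (Random noise).** *Take an $(m,\alpha)$-process with $M_t=m$ for $t\ge2$. Keep each edge independently with probability $s>0$, and add an independent sample of $\mathcal G(n,q)$ with $q=\lambda m/n\le1/2$. Put $p_0=\alpha sm/(2n)$ and $p=q+p_0(1-q)$. Then Sweep$(p)$ has error at most $C_{\alpha,s,\lambda}/\sqrt m$.*

*Proof.* Each node keeps $\mathrm{Bin}(m,\alpha s)$ uniform choices. The proof of Lemma 4.1 gives a sample of $\mathcal G(n,p_0)$ with at most $2n$ missing edges in expectation. Its union $A$ with the added graph has law $\mathcal G(n,p)$.

The trend $g_t=sm+q(t-1)$ is admissible with $\eta=\alpha s/(4\lambda+2\alpha s)$. The observed initial degrees satisfy $\mathbb E|M_t-g_t|\le\sqrt{(1+\lambda)m}$ for $t\ge2$, and node 1 contributes at most $m\le n$. Apply Theorem 3.1. □

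## 5 ANALYSIS OF ALGORITHMS, PROOFS

Sections 5.1–5.5 prove Theorem 3.1. Corrupted nodes can raise $J_j$ by far more than the accuracy we need, and they can drag other nodes with them. We therefore compare $x^{(j)}$ with a copy of itself that is corrected only outside an exceptional set. A flow defines this set, and a fixed point argument accounts for the random edges leaving it.

In these sections, $\gamma=\eta/10$ and $K=4/\gamma$, and $C$ denotes constants depending only on $\eta$. Nodes carry their true labels.

### 5.1 Errors relative to an initial segment

Fix $k\in\mathbb Z$ and put $d_v=|v-k-\frac12|$. For $s\ge0$,

$$|\{v\in\mathbb Z:d_v\le s\}|\le4s. \tag{1}$$

For $x\in\mathcal X$, let $f_v=x_v$ if $v>k$, and $f_v=x_v-x_0$ if $v\le k$. The *error at $v$* is $e_v=\|f_v\|^2$, which equals $z_v$ or $1-z_v$, respectively. Put $\Lambda(x)=p\sum_vd_ve_v$.

Any two literals $y,y'$ satisfy $0\le\langle y,y'\rangle\le\langle y,x_0\rangle=\|y\|^2$. Hence

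$$|\langle f_u,y\rangle|\le e_u\ \text{ for every literal } y,\qquad|\langle f_u,f_v\rangle|\le\min(e_u,e_v). \tag{2}$$

For $u>v$, define $c_{uv}=\langle x_u,x_0-x_v\rangle\ge0$. Checking the three possible positions of $k$ gives

$$c_{uv}=e_u\mathbf 1\{v>k\}+e_v\mathbf 1\{u\le k\}-\langle f_u,f_v\rangle. \tag{3}$$

For pair weights $H$, write

$$\operatorname{cut}_H(x)=\sum_{u>v}H_{uv}c_{uv},\qquad \Phi(x)=\sum_{u>v}(A_{uv}-p)c_{uv}.$$

Finally, $x^S$ is obtained from $x$ by setting $f_v=0$ for all $v\notin S$. This replaces some vectors by $0$ or $x_0$, so $x^S\in\mathcal X$.

### 5.2 Fluctuations of the random subgraph

We use the following case of [13, Theorem 2.1]. Let $Y$ be the adjacency matrix of a graph on $q$ nodes with independent edges and largest edge probability $D/q$. With probability at least $1-q^{-6}$, deleting the edges at any set of at most $10q/D$ nodes leaves a matrix $\tilde Y$ with

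$$\|\tilde Y-\mathbb EY\|\le C(\sqrt D+\sqrt{D'}),$$

where $D'$ is the maximum degree of $\tilde Y$ and $C$ is absolute.

**Lemma 5.1 (Spectral decomposition).** *In this setting, if $D\ge1$, then $Y-\mathbb EY=Y'+Y''$, where $\|Y'\|\le C\sqrt D$ always and $\mathbb E\sum_{u,v}|Y''_{uv}|\le Cq/D^2$.*

*Proof.* A node has degree above $2D$ with probability at most $e^{-D/3}$. Consider the event that there are at most $10q/D$ such nodes and that the quoted conclusion holds. By Markov's inequality and $q\ge D$, its complement has probability at most $De^{-D/3}+q^{-6}\le CD^{-6}$.

On this event, let $Y''$ consist of the edges at nodes of degree above $2D$. Off it, let $Y''=Y-\mathbb EY$. Every degree has $L^2$ norm at most $2D$, so Cauchy–Schwarz gives $\mathbb E\sum|Y''_{uv}|\le CqD(e^{-D/6}+D^{-3})$. □

Let $\iota_u$ be the number of $A$-neighbors $v$ of $u$ with $d_v\le d_u/K$.

**Lemma 5.2 (Localized fluctuation bound).** *For each $k\in\mathbb Z$ there is $R_k(A)\ge0$ with $\mathbb ER_k\le C/p$ such that, for all $x\in\mathcal X$,*

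$$\sum_u\iota_ue_u\le2\gamma\Lambda(x)+R_k,\qquad|\Phi(x)|\le5\gamma\Lambda(x)+R_k .$$

*Proof.* Call a nonnegative function of $A$ a *remainder* if its expectation is at most $C/p$.

A binomial variable $Y$ with mean at most $\mu$ satisfies $\mathbb Ee^{t(Y-\mathbb EY)}\le e^{\mu t^2}$ for $|t|\le1$. Taking $t=\pm\gamma/2$ gives

$$\mathbb E\big(|Y-\mathbb EY|-\gamma\mu\big)_+\le(4/\gamma)e^{-\gamma^2\mu/4}.$$

Also $\sum_ue^{-\gamma^2pd_u/4}\le C/p$. So, for binomial variables $Y_u$ with means at most $pd_u$,

$$\sum_ue_u|Y_u-\mathbb EY_u|\le\gamma\Lambda(x)+\text{a remainder}, \tag{4}$$

uniformly in $x$. By (1), $\mathbb E\iota_u\le\gamma pd_u$, and the first claim follows.

Let $\beta_u$ count the $A$-neighbors of $u$ strictly between $u$ and $k+\frac12$. By (3),

$$\Phi(x)=\sum_ue_u(\beta_u-\mathbb E\beta_u)-\sum_{u>v}(A_{uv}-p)\langle f_u,f_v\rangle. \tag{5}$$

The first sum is bounded by (4). In the second, call a pair *unbalanced* if $\min(d_u,d_v)\le\max(d_u,d_v)/K$. By (2), such pairs contribute at most $\sum_ue_u(\iota_u+\mathbb E\iota_u)$ in absolute value. This is at most $3\gamma\Lambda(x)$ plus a remainder.

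Give each other pair the level $i$ for which $2^{i-1}<p\max(d_u,d_v)\le2^i$. Let $i_0\ge0$ be a constant to be chosen. Pairs of level at most $i_0$ involve at most $2^{i_0+2}/p$ nodes, so the sum of $|A_{uv}-p|$ over them is a remainder.

Pairs of level $i>i_0$ lie within

$$V_i=\{u:2^{i-1}/K<pd_u\le2^i\}.$$

If there are any, apply Lemma 5.1 to the edges of $A$ on these pairs, padding $V_i$ with isolated nodes to size $q=\lceil2^{i+2}/p\rceil$. Here $D=qp\in[2^{i+2},2^{i+3}]$. The contribution of level $i$ is at most

$$C2^{i/2}\sum_{u\in V_i}e_u+\sum_{u,v}|Y''_{uv}| .$$

The last term has expectation at most $C2^{-i}/p$, so these terms sum to a remainder. For each $u$,

$$\sum_{i>i_0:\,u\in V_i}2^{i/2}\le2^{-i_0/2}\cdot4Kpd_u .$$

Choose $i_0$ so that the first terms sum to at most $\gamma\Lambda(x)$. Let $R_k$ be the sum of all the remainders. □

### 5.3 The edges outside the random subgraph

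The next lemma is deterministic. The weight $w_u$ measures the perturbation at $u$, and the radius $r_v$ bounds the distances at which $v$ can be exceptional.

**Lemma 5.3 (Exceptional sets).** *Fix nonnegative pair weights $H$. For each $w\in\mathbb R_+^n$ there is $r=r(w)\in\mathbb R_+^n$, continuous in $w$, with*

$$\sum_vr_v=\frac2{\gamma p}\sum_vw_v$$

*and the following property. For every $k\in\mathbb Z$ there is a set $B\subseteq\{v:d_v\le r_v\}$ such that, for all $x\in\mathcal X$,*

$$\operatorname{cut}_H(x)-\operatorname{cut}_H(x^B)\ge\sum_{u\notin B}(w_u-\gamma pd_u)e_u .$$

*Proof.* Let $y\in\mathbb R^n$ minimize

$$\sum_{u>v}H_{uv}(y_v-y_u)_++\sum_u\Big(\frac{\gamma p}2(y_u-u)^2+w_uy_u\Big).$$

By strong convexity, $y$ is unique and continuous in $w$. Put $r_u^+=u-y_u$.

The optimality condition supplies numbers $\varphi_{uv}\in[0,H_{uv}]$ for $u>v$. They equal $H_{uv}$ when $y_u<y_v$, vanish when $y_u>y_v$, and satisfy

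$$\sum_{v<u}\varphi_{uv}-\sum_{t>u}\varphi_{tu}=w_u-\gamma p\,r_u^+. \tag{6}$$

View $\varphi_{uv}$ as flow from $u$ to $v$. Positive flow implies $r_u^+>r_v^+$, so no flow leaves the set $\{r^+<0\}$. By (6), each node of that set has positive net outflow, so the set is empty. Summing (6) gives $\sum r_u^+=\sum w_u/(\gamma p)$.

Let

$$P=\{u:y_u>k+\tfrac12\}=\{u>k:r_u^+<d_u\},$$

and obtain $x'$ from $x$ by setting $x_u=0$ on $P$. For each $u>v$,

$$H_{uv}\big(c_{uv}(x)-c_{uv}(x')\big)\ge\varphi_{uv}\big(z_u\mathbf 1_P(u)-z_v\mathbf 1_P(v)\big).$$

There are four cases to check.

- If both nodes lie in $P$, then $c_{uv}(x')=0$ and $c_{uv}(x)\ge(z_u-z_v)_+$.
- If only $u$ does, then $\varphi_{uv}=0$ and the left side is nonnegative.
- If only $v$ does, then $\varphi_{uv}=H_{uv}$ and $c_{uv}(x)-c_{uv}(x')=-\langle x_u,x_v\rangle\ge-z_v$.
- If neither does, both sides vanish.

Summing and using (6),

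$$\operatorname{cut}_H(x)-\operatorname{cut}_H(x')\ge\sum_{u\in P}(w_u-\gamma pd_u)e_u .$$

The reflection $v\mapsto n+1-v$, $k\mapsto n-k$, $x_v\mapsto x_0-x_v$ preserves cuts, distances, and errors. The reflected argument gives a vector $r^-$ and the same inequality for correcting $x'$ on $P^-=\{u\le k:r_u^-<d_u\}$. Add the two inequalities, and take $r=r^++r^-$ and $B=[n]\setminus(P\cup P^-)$. □

### 5.4 Random edges at exceptional nodes

Exceptional nodes perturb their $A$-neighbors, which may become exceptional in turn. We choose $w$ to include this effect.

**Lemma 5.4 (Self-consistent weights).** *There is $R_*(A)\ge0$ with $\mathbb ER_*\le Cn$ such that the following holds. For all $H\ge0$ and $\xi\in\mathbb R_+^n$, there is $w\in\mathbb R_+^n$ with $\sum w_u\le2(\sum\xi_u+n+R_*)$ for which, writing $\ell_v=(K+1)r_v(w)$, every $u$ satisfies*

$$|\{v:A_{uv}=1,\ |u-v|\le\ell_v\}|\le w_u-\xi_u+2p\,|\{v\ne u:|u-v|\le\ell_v+2/p\}| .$$

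*Proof.* Put $\kappa=\gamma/(4K+4)$. For $U\subseteq[n]$ and $i\in\mathbb Z_{\ge0}^n$, define

$$X(U,i)=\sum_{u\in U}\sum_{v\ne u}(A_{uv}-2p)\mathbf 1\{p|u-v|\le i_v\},\qquad R_*=\sup_{U,i}\Big(X(U,i)-\kappa\sum_vi_v\Big).$$

Each unordered pair occurs in $X(U,i)$ with a coefficient $c\in\{0,1,2\}$, and

$$\mathbb Ee^{c(A_{uv}-2p)/2}\le\exp\big(p(e^{c/2}-1-c)\big)\le1 .$$

Summing over $U$ and $i$ gives $\mathbb Ee^{R_*/2}\le\big(2/(1-e^{-\kappa/2})\big)^n$. By Jensen's inequality, $\mathbb ER_*\le Cn$.

Let $\Theta$ be uniform on $[0,1]$, and put $\chi_v(u)=\Pr_\Theta\big[p|u-v|\le\lceil p\ell_v+\Theta\rceil\big]$. This is continuous in $w$, and

$$\mathbf 1\{|u-v|\le\ell_v\}\le\chi_v(u)\le\mathbf 1\{|u-v|\le\ell_v+2/p\}. \tag{7}$$

Let $h_u(w)=\big(\sum_{v\ne u}(A_{uv}-2p)\chi_v(u)\big)_+$. Take $U=\{u:h_u(w)>0\}$ and $i_v=\lceil p\ell_v+\Theta\rceil$ in the definition of $R_*$, and average over $\Theta$. This gives

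$$\sum_uh_u(w)\le R_*+\kappa\sum_v(p\ell_v+2)\le R_*+n+\frac12\sum_uw_u .$$

So the continuous map $w\mapsto\xi+h(w)$ sends the simplex $\{w\ge0:\sum w_u\le2(\sum\xi_u+n+R_*)\}$ into itself. Brouwer's theorem gives a fixed point, and (7) gives the claimed inequality. □

### 5.5 Proof of Theorem 3.1

**The target segments.** Write $N=N_\eta(G,A)$. Take an optimal trend $g$ and shift it to have mean $\bar m$. This at most doubles $\sum|M_t-g_t|$. Thus the numbers

$$\xi_u=|M_u-g_u|+\deg_{A\setminus G}(u)$$

sum to at most $2N$.

Put $\tau_u=u-1-(g_u-\bar m)/p$. These values lie in $[-n,2n]$ and have increments in $[\eta,2]$. Extend $\tau$ to $\mathbb Z$ with increments 1, and let $k(j)=\max\{t:\tau_t\le j\}$. For $-n\le j\le2n$ we have $|k(j)|\le4n$, and each integer occurs as $k(j)$ at most twice.

Let $H_{uv}=(G_{uv}-A_{uv})_+$, and take $w$, $r$, and $\ell$ from Lemma 5.4. Put

$$W_k=|\{v\in[n]:d_v\le(K+1)(\ell_v+2/p)\}|,$$

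where $d_v$ is measured from $k$. By (1), with the roles of $v$ and $k$ exchanged,

$$\sum_{k\in\mathbb Z}W_k\le4(K+1)\sum_v(\ell_v+2/p)\le\frac Cp(N+n+R_*). \tag{8}$$

**One value of $j$.** Fix $j$. Let $k=k(j)$ and $x=x^{(j)}$, and take $B$ from Lemma 5.3. Note that $|B|\le W_k$. Put

$$\mathcal E=\sum_{u\notin B}e_u,\qquad\Lambda=p\sum_{u\notin B}d_ue_u .$$

Substituting $\langle x_u,x_v\rangle=z_u-c_{uv}$ for $u>v$ gives, on all of $\mathcal X$,

$$-J_j=\sum_u\big(p(\tau_u-j)-(M_u-g_u)\big)z_u-\operatorname{cut}_{A\setminus G}+\operatorname{cut}_H+\Phi . \tag{9}$$

We bound from below the value of (9) at $x$ minus its value at $x^B$.

First, $\tau_u-j$ is positive exactly when $u>k$, and $|\tau_u-j|\ge\eta(d_u-\frac12)$. By (2), correcting node $u$ changes each incident term of a cut by at most $e_u$. So the first two terms of (9) contribute at least

$$\eta\Lambda-p\mathcal E-\sum_{u\notin B}\xi_ue_u. \tag{10}$$

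Second, by Lemma 5.3, $\operatorname{cut}_H$ contributes at least

$$\sum_{u\notin B}w_ue_u-\gamma\Lambda. \tag{11}$$

Third, (5) gives

$$\Phi(x)-\Phi(x^B)=\Phi(x^{[n]\setminus B})-\sum_{u\notin B,\ v\in B}(A_{uv}-p)\langle f_u,f_v\rangle .$$

By (2), the last sum is at most $\sum_{u\notin B}e_u(\deg_A(u,B)+pW_k)$, where $\deg_A(u,B)$ counts the $A$-neighbors of $u$ in $B$. Such a neighbor $v$ is either counted by $\iota_u$ or satisfies

$$|u-v|\le d_u+d_v\le(K+1)d_v\le\ell_v .$$

To apply Lemma 5.4, consider the nodes $v\ne u$ with $|u-v|\le\ell_v+2/p$. At most $2d_u/K=\gamma d_u/2$ of them have $|u-v|\le d_u/K$. The others have $d_v\le d_u+|u-v|\le(K+1)|u-v|$, so they are counted by $W_k$. Therefore

$$\deg_A(u,B)\le\iota_u+w_u-\xi_u+\gamma pd_u+2pW_k .$$

Applying both parts of Lemma 5.2 to $x^{[n]\setminus B}$ now yields

$$\Phi(x)-\Phi(x^B)\ge-8\gamma\Lambda-2R_k-3pW_k\mathcal E-\sum_{u\notin B}(w_u-\xi_u)e_u. \tag{12}$$

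When we add (10), (11), and (12), the terms in $w$ and $\xi$ cancel. Since $\eta=10\gamma$ and $J_j(x^B)-J_j(x)\le1$, we obtain

$$\gamma\Lambda\le p(3W_k+1)\mathcal E+2R_k+1 .$$

By (1), at most $\mathcal E/2$ nodes have $d_u\le\mathcal E/8$. Hence $\Lambda\ge p\mathcal E^2/16$. Solving the quadratic inequality gives $\mathcal E\le C\big(W_k+1+\sqrt{(R_k+1)/p}\big)$. Writing $e_v^{(j)}$ for the errors of $x^{(j)}$, we conclude that

$$\sum_ve_v^{(j)}\le|B|+\mathcal E\le C(W_k+R_k+1/p). \tag{13}$$

**From scores to the order.** Define

$$R(A)=n+R_*+p\sum_{|k|\le4n}R_k .$$

This does not depend on $G$, and $\mathbb ER(A)\le Cn$. Put $\varepsilon_v=1+\sum_je_v^{(j)}$. By (8) and (13), $\sum_v\varepsilon_v\le C(R(A)+N)/p$.

If all errors vanished, the score of $v$ would be the number of $j\in[-n,2n]$ with $j<\tau_v$, which is $n+\lceil\tau_v\rceil$. Therefore $|T_v-n-\tau_v|\le\varepsilon_v$. If $u>v$ and $T_u\le T_v$, it follows that

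$$\eta(u-v)\le2\max(\varepsilon_u,\varepsilon_v).$$

Charge each such pair to the endpoint with the larger $\varepsilon$. Node $v$ is charged at most $4\varepsilon_v/\eta$ times, which proves the theorem. □

### 5.6 Analysis of Peeling

*Proof of Lemma 3.2.* Put $F=\sum_v|y_v-v|$ and $S=\{u:y_u<u\}$. Call $(u,v)$ *inverted* if $u>v$ and $y_u<y_v$. An edge on an inverted pair contributes $+1$ to $M_u-M^y_u$ and $-1$ to $M_v-M_v^y$. Other edges contribute nothing.

For an inverted pair, $v\in S$ implies $u\in S$. Let $I$ be the set of inverted pairs with $u\in S$ and $v\notin S$. Then

$$\sum_{u\in S}(M_u-M^y_u)=\sum_{(u,v)\in I}G_{uv}.$$

Applied to the complete graph, this identity gives $|I|=\sum_{u\in S}(u-y_u)=F/2$. Applied to $G$, it gives

$$|A\cap I|\le\sum_v|M_v-M_v^y|+|A\setminus G|. \tag{14}$$

We now bound $|A\cap I|$ from below, uniformly in $y$. Let $h=\lceil1/p\rceil$. For $q\in\mathbb Z^n$, define

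$$I(q)=\{(u,v):u>v,\ q_u<0\le q_v,\ u+h(q_u+1)\le v+hq_v\},$$

$$R''=\sup_q\Big(\frac p2|I(q)|-|A\cap I(q)|-\frac18\sum_v|q_v|\Big).$$

Since $\mathbb Ee^{-|A\cap I(q)|}\le e^{-p|I(q)|/2}$, summing over $q$ gives $\mathbb Ee^{R''}\le C^n$. Hence $\mathbb ER''\le Cn$.

Take $q_v=\lfloor(y_v-v)/h\rfloor$. Then $I(q)\subseteq I$, and $I(q)$ contains every pair of $I$ with $y_v-y_u\ge2h$. Thus $|I(q)|\ge F/2-2hn$. Also $\sum|q_v|\le pF+n$ and $ph\le2$. It follows that

$$|A\cap I|\ge pF/8-3n-R''.$$

Combine this with (14), and put $R'=R''+3n$. □

*Proof of Theorem 3.3.* Let $y$ be the linear extension of $\sigma_{\rm peel}$ that reverses the true order inside each bin. Then $L(\sigma_{\rm peel})$ is the number of inverted pairs of $y$. An inverted pair satisfies $u-v\le2\max(|y_u-u|,|y_v-v|)$, so there are at most $4\sum|y_v-v|$ of them.

When $v$ is removed, its current degree is at least $M^y_v$. That degree is at most the current degree of the youngest remaining node, which is at most $M_{\max}$. Since $\sum M^y_v=\sum M_v$,

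$$\sum_v|M^y_v-M_v|=2\sum_v(M^y_v-M_v)_+\le2\sum_v(M_{\max}-M_v).$$

Apply Lemma 3.2. □

*Proof of Proposition 3.4.* Let $h=\lfloor n/2\rfloor$. Each node $t\ge2$ makes $m$ uniform choices. It sends $9m$ further edges to node 1 if $t\le h$, and to node $t-1$ otherwise. Insert $9m$ edges between $n$ and 1.

The nodes $1,h,h+1,\dots,n$ now form a cycle of multiplicity $9m$. Peeling removes none of them while a node of degree below $18m$ remains.

A node $v\in[n/4,h)$ receives at most $3m$ later choices in expectation. By Markov's inequality, its degree is below $18m$ with probability at least $5/8$. It is then declared younger than all of $h,\dots,n$. The error is therefore at least $5/32-o(1)$, which exceeds $1/7$ for large $n$. □

### 5.7 Proof of Theorem 3.5

In this section $G$ retains its loops, and $M_1$ denotes their number. Put $D_t=2(M_1+\dots+M_t)$ and $\omega=b-a+1$. Asymptotic notation refers to $n\to\infty$ with $a$ and $b$ fixed.

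Let $c_0=1/200$ and $\ell=\lfloor c_0\omega n/b\rfloor$. A *candidate* is a pair $n/2\le u<v\le n$ with $v-u\le\ell$. There are at least $n\ell/4$ candidates. We show that exchanging the two nodes of a candidate often gives a history of comparable probability.

Let $P$ and $Q$ be the sets of neighbors of $u$ and $v$, respectively, that arrive strictly between them. Call $G$ *good* for the candidate if:

- (a) $M_u\le(a+b)/2\le M_v$;
- (b) $u$ and $v$ are nonadjacent, and neither is within distance one of an endpoint of a multiple non-loop edge;
- (c) $|P|<\omega/4$ and $|Q|<\omega/4$;
- (d) $M_t>a$ on $P$, $M_t<b$ on $Q$, and $\sum_{t\in P}1/M_t\le1/2$.

**Good graphs are common.** Condition (a) has probability at least $1/4$. With probability $1-o(1)$, we have $D_{\lceil n/2\rceil}\ge bn/2$. Given such a sequence $M$, for $n/2\le s<t$,

$$\mathbb E[G_{ts}\mid M]=\frac{M_tM_s}{D_{t-1}}\prod_{i=s+1}^{t-1}\Big(1+\frac{M_i}{D_{i-1}}\Big)\le\frac{M_tM_s}{D_s}\le\frac{2M_t}n .$$

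Thus $|P|$ and $|Q|$ have conditional means at most $2c_0\omega$, and (c) fails with probability at most $16c_0+o(1)$. Each $M_t$ takes a specified value with probability $1/\omega$, so the first two requirements of (d) each fail with probability at most $2c_0+o(1)$. The sum in (d) has conditional mean at most $2c_0$, so the third fails with probability at most $4c_0+o(1)$. The nodes $u$ and $v$ are adjacent with probability $o(1)$.

For the rest of (b), condition on $M$ and on the graph at time $t-1$. If node $s$ then has degree $d$, its next degree $d'$ satisfies

$$\mathbb E[d'(d'+1)]\le d(d+1)(1+M_t/D_{t-1})^2 .$$

Now $(1+M_t/D_{t-1})^2=(D_t/D_{t-1})(1+O(t^{-2}))$, so $\mathbb E\deg_t(s)^2=O(t/s)$. Consequently $\mathbb E\sum_s\deg_n(s)^2=O(n\log n)$, and the expected number of multiple edges is $O(\sum_t t^{-1}\log t)=O(\log^2n)$.

By Cauchy–Schwarz, the endpoints of multiple edges have expected total degree $o(n)$. Each node belongs to at most $2\ell$ candidates, so (b) fails for an expected $o(1)$ fraction of candidates.

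Averaged over candidates, $G$ is therefore good with probability at least $1/4-24c_0-o(1)\ge1/10$.

**The exchanged history is likely.** Let $G$ be good, and let $G^*$ be obtained by exchanging the arrival times of $u$ and $v$. The initial degree of $u$ rises by $|P|$, and that of $v$ falls by $|Q|$. Nodes of $P\setminus Q$ lose one, and nodes of $Q\setminus P$ gain one. By (c), $|P|,|Q|\le(b-a)/4$. With (a) and (d), this keeps all initial degrees in $[a,b]$, and that of $v$ is at least $M_v/2$.

The probability of a history is

$$\Pr[G]=\omega^{-n}\prod_{t\ge2}D_{t-1}^{-M_t}\prod_sF_s,\qquad F_s=\frac{M_s!}{\prod_{i<s}G_{si}!}\prod_{t>s}\deg_{t-1}(s)^{G_{ts}},$$

where the fraction is omitted for $s=1$.

The factor $F_s$ can change only if $s$ equals or is adjacent to $u$ or $v$. By (b), all non-loop edges at such a node are simple. Then $F_1$ is unchanged, and for $s\ge2$,

$$F_s=M_s!\,\frac{(\deg_n(s)-1)!}{(M_s-1)!}=M_s\,(\deg_n(s)-1)! .$$

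The exchange therefore multiplies $\prod_sF_s$ by at least $\frac12\prod_{t\in P}(1-1/M_t)\ge\frac14$.

In the other product, only the times $u,\dots,v$ matter. With $\psi(M,D)=\frac12\int_0^{2M}\log(1+s/D)\,ds$,

$$\sum_{t=u}^vM_t\log D_{t-1}=\frac12\int_{D_{u-1}}^{D_v}\log s\,ds-\sum_{t=u}^v\psi(M_t,D_{t-1}).$$

The limits of integration are the same for $G$ and $G^*$. The exchange alters $O(1)$ of the values $M_t$, and alters each $D_t$ by $O(1)$. In this range $\psi=O(1/n)$ and $\partial_D\psi=O(1/n^2)$, so the last sum changes by $O(1/n)$. Hence $\Pr[G^*]\ge\Pr[G]/5$ for large $n$.

**Conclusion.** Fix an estimator and a candidate. Let $\operatorname{err}(G)$ be the probability, given $G$, that the estimator fails to order this pair correctly. The graphs $G$ and $G^*$ give identically distributed observations with opposite correct answers, so $\operatorname{err}(G)+\operatorname{err}(G^*)\ge1$. Since the exchange is a bijection,

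$$2\,\mathbb E\operatorname{err}\ge\sum_{G\text{ good}}\big(\Pr[G]\operatorname{err}(G)+\Pr[G^*]\operatorname{err}(G^*)\big)\ge\frac15\Pr[G\text{ is good}].$$

Summing over candidates gives $\mathbb EL\ge n\ell/400$. Dividing by $\binom n2$ proves the theorem. □

## 6 CONCLUSIONS

When some edges are placed at random and initial degrees vary little in comparison, the arrival order can be recovered in polynomial time without knowing the attachment rule, even after adversarial edits. On preferential attachment graphs with fixed or uniform initial degrees, knowing the rule improves the error by at most a constant factor.

We have not optimized the constants, so the upper bounds are informative only when $\alpha m$ is large compared with $1+\nu+\Delta$. Sweep requires a lower bound on $\alpha m$ and solves $O(n)$ semidefinite programs, and we have not tested it experimentally. It remains open whether a parameter-free, near-linear-time method has the same robustness, and how much of the history survives when nodes can also depart.
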